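\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Kil}{\mathcal{K}}
\newcommand{\Bop}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\1}{\mathbf{1}}
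\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\bra}[1]{\langle #1 \rvert}
\newcommand{\proj}[1]{\lvert #1 \rangle\!\langle #1 \rvert}
\newcommand{\QBCE}{\mathrm{QBCE}}
\newcommand{\cp}{\succeq_{\mathrm{CP}}}
\newcommand{\wcp}{\succeq_{\mathrm{w}}}
\newcommand{\qis}{\succeq_{\mathrm{QIS}}}
\newcommand{\inc}{\sqsupseteq_{\mathrm{inc}}}
\newcommand{\rob}{\sqsupseteq_{\mathrm{rob}}}

\begin{document}
\title[Robust Comparison and Quantum Hierarchies of Beliefs]{Robust Comparison of Quantum Information Structures in Games and Quantum Hierarchies of Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bergemann and Morris (2016) identify the ordering of information structures by their Bayes correlated equilibria with a statistical ordering, whose equivalence classes are described by hierarchies of beliefs. We prove finite-dimensional quantum counterparts of both facts, for two or more players and for comparisons that must survive any conditionally independent background information about the payoff state. In this robust sense, a structure with invertible states has a smaller set of quantum Bayes correlated equilibrium outcomes than another in every game exactly when it is individually sufficient for the other by quantum channels. This is a semidefinite feasibility condition. Unentangled private samples from one explicit family of experiments are the only background needed. Two structures with invertible states are robustly equivalent exactly when they have the same quantum hierarchy of beliefs, an invariant built from iterated expectations and modular operators.
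\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The classical theory of information in games has two linked answers to the question of what an information structure does. Bergemann and Morris~\cite{BM2016} (BM) show that one structure admits fewer Bayes correlated equilibrium outcomes than another, in every game, if and only if it is \emph{individually sufficient} for the other. They also observe that two structures are sufficient for each other if and only if they generate the same joint law of the payoff state and the players' hierarchies of beliefs, in the sense of Mertens and Zamir~\cite{MZ1985}. The first result replaces a quantifier over games by a linear program. The second says which features of a structure matter.

Sezer~\cite{Sezer2026} recently carried the framework over to players whose private information is a quantum system. That paper defines quantum Bayes correlated equilibrium (QBCE), shows that obedience is a family of Loewner inequalities, and proves that a quantum form of individual sufficiency implies inclusion of the equilibrium sets. A converse is obtained there only when both structures are classical or one of them is trivial. The paper also records an obstruction. A structure and its transpose have the same equilibria, although in general no physical operation turns one into the other. Its sufficiency relation is therefore defined with positive maps, and the version with quantum channels is set aside.

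We show that the version with channels is exactly the incentive ordering, once that ordering is asked to have a property which holds automatically in the classical case. Suppose that, whichever of two structures is in place, the players also have some further source of information about the payoff state, conditionally independent of the first. Classical individual sufficiency is unaffected by such background information, so BM's theorem may equally be read as a statement about comparisons that hold against every background. We prove that reading in the quantum setting, and we then determine the equivalence classes.

\subsection{Why the existing results do not settle the question}

Single-agent quantum Blackwell theorems~\cite{Shmaya2005,Buscemi2012,Jencova2015} obtain a channel by enlarging the decision problem, either with entanglement or with a complete family of auxiliary states indexed by a new parameter. In our main theorem the set of payoff states is fixed, and may have only two elements. Actions and payoffs are classical.

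With several players there is a second difficulty. Obedience involves only the marginal of one player at a time. Individual sufficiency, by contrast, asks for a linear, completely positive map on the \emph{joint} system of all players. Inclusion of equilibrium sets assigns to each equilibrium of one structure some equilibrium of the other, and nothing in the definition makes that assignment linear.

\subsection{The results and how they are obtained}

Call a structure \emph{faithful} if all its density operators are invertible. This is the quantum form of full support. Write $Q\otimes R$ for the structure $Q$ accompanied by the background $R$. Theorem~\ref{thm:main} states that, for at least two players and faithful $Q$,
\begin{multline*}
\QBCE(G,Q\otimes R)\subseteq\QBCE(G,Q'\otimes R)\ \text{ for all games $G$ and all backgrounds $R$}\\
\iff\quad Q\text{ is individually sufficient for }Q'\text{ by channels}.
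\end{multline*}
It is enough to let each player privately receive one independent sample from an explicit two-state quantum experiment, mixed with a small amount of noise.

The proof has three parts. A betting game turns inclusion of equilibrium sets into positive maps on the players' own systems. The background experiment is chosen so that these maps must leave it untouched, which makes them completely positive. Finally, the independent samples contain a quantum register whose state can be reconstructed from the marginal of any one player. A mediator who places a purification of the players' state in that register forces the matching equilibrium to contain the Choi operator of the required joint channel.

Theorem~\ref{thm:hier} identifies the equivalence classes. Starting from the events $\{\omega\}$, we form expressions by taking products, the players' conditional expectations, and the modular operator $a\mapsto\rho a\rho^{-1}$. Their expected values make up the \emph{quantum hierarchy of beliefs}. Two structures are sufficient for each other by channels if and only if their hierarchies agree. The modular operator acts trivially in the classical case, and it cannot be omitted in the quantum case.

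\subsection{Organization}

Section~\ref{sec:related} discusses earlier work and lists the contributions. Section~\ref{sec:prelim} gives the definitions. Sections~\ref{sec:transfer}--\ref{sec:register} contain the three parts of the proof, and Section~\ref{sec:main} assembles the comparison theorem. Section~\ref{sec:hier} treats hierarchies of beliefs, and Section~\ref{sec:example} works out an example.

\section{Related work and contributions}\label{sec:related}

\subsection{Review of the related literature}

\paragraph{Classical orderings and type spaces.} The models for our two theorems are in~\cite{BM2016}, which extends Blackwell~\cite{Blackwell1953} and relies on the hierarchies of~\cite{MZ1985}. Related orderings and equivalences are due to Gossner~\cite{Gossner2000}, Lehrer, Rosenberg and Shmaya~\cite{LRS2013}, and Liu~\cite{Liu2015}. Testing a player's information by offering bets is a standard device in this literature. Describing beliefs through iterated expectations goes back at least to Samet~\cite{Samet1998}.

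\paragraph{Quantum information in games.} The solution concept, the sufficiency relations, the soundness argument and the transposition example all come from~\cite{Sezer2026}. Work on quantum correlated equilibria~\cite{AFRSW2021,WSW2026} uses a shared state that does not depend on the payoff state, and so addresses a different question. For two players and a faithful structure, the joint channels that appear below are the causal operations of Beckman, Gottesman, Nielsen and Preskill~\cite{BGNP2001}.

\paragraph{Single-agent quantum comparison.} Channels are characterized by decision problems in Shmaya~\cite{Shmaya2005}, Buscemi~\cite{Buscemi2012} and Jen\v{c}ov\'a~\cite{Jencova2015}. Matsumoto~\cite{Matsumoto2014} shows that classical decision problems alone do not yield even a positive map. The averaging over Weyl unitaries in Proposition~\ref{prop:decode} is borrowed from this literature; see~\cite[Prop.~2]{Jencova2015}.

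\paragraph{Equivalence of quantum experiments.} For one agent, equivalence under channels is governed by minimal sufficient subalgebras~\cite{Petz1986,KI2002}. Gu\c{t}\u{a} and Jen\v{c}ov\'a~\cite{GJ2007} describe it through expectations of words in Connes cocycles. Theorem~\ref{thm:hier} is a many-player counterpart of that description and uses the same operator-algebraic tools. The parallel theory for positive maps, based on Jordan algebras, is developed by van Luijk and Wilming~\cite{vLW2026}. The first two steps of Proposition~\ref{prop:rigid} are standard arguments of this kind~\cite{Stormer2013}.

\subsection{Summary of contributions}

\begin{enumerate}[leftmargin=1.8em]
\item \textbf{The comparison theorem} (Theorem~\ref{thm:main}). For at least two players and a faithful dominating structure, the robust incentive ordering equals individual sufficiency by channels.
\item \textbf{Hierarchies of beliefs} (Theorem~\ref{thm:hier}, Corollary~\ref{cor:equiv}). The quantum hierarchy is a complete invariant of mutual sufficiency by channels, for all structures. For faithful structures with at least two players it is therefore a complete invariant of robust equilibrium behaviour.
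\item \textbf{Structures that are not faithful} (Theorem~\ref{thm:singular}). For at least two players there is still an exact characterization if the background may concern a second payoff state. The local maps then need not preserve the trace.
\item \textbf{A rigid experiment} (Proposition~\ref{prop:rigid}). A pair of invertible states can be sent to a given pair by a channel if and only if this can be done by a positive trace-preserving map after tensoring with one fixed pair, which depends only on the dimension.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Fix players $N=\{1,\dots,n\}$ and a finite set $\Omega$ of payoff states. All Hilbert spaces are finite-dimensional. For a subspace $S\subseteq\Hil$, we identify $\Bop(S)$ with the operators on $\Hil$ supported on $S$. Between operators, $\succeq$ is the Loewner order. A \emph{channel} is a completely positive trace-preserving map. The partial trace $\Tr_{-i}$ discards everything that player $i$ does not hold.

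\subsection{Structures and equilibria}

We follow~\cite{Sezer2026}. A \emph{quantum information structure} $Q=((\Hil_i),(\rho_\omega))$ assigns a density operator $\rho_\omega$ on $\Hil=\bigotimes_i\Hil_i$ to each $\omega\in\Omega$. We put $\rho_{i,\omega}:=\Tr_{-i}\rho_\omega$, and call $Q$ \emph{faithful} if every $\rho_\omega$ is invertible. Classical structures are those in which all $\rho_\omega$ are diagonal in a fixed product basis.

A \emph{splitting} of an operator $\gamma\succeq0$ is a finite family of positive semidefinite operators with sum $\gamma$. A splitting of $Q$ is a splitting of each $\rho_\omega$. By adding zero operators we may always use a common index set.

A \emph{basic game} $G$ consists of finite action sets $A_i$, payoffs $u_i:A\times\Omega\to\mathbb R$ where $A=\prod_iA_i$, and a full-support prior $\psi$. A \emph{decision rule} is a splitting $(\rho^a_\omega)_{a\in A}$ of $Q$. Its outcome is $\nu(\omega,a)=\psi(\omega)\Tr\rho^a_\omega$, and its obedience operators are
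\[
X_i^{a_i,b_i}=\sum_{\omega,a_{-i}}\psi(\omega)\,u_i(b_i,a_{-i},\omega)\,\Tr_{-i}\rho_\omega^{(a_i,a_{-i})}.
\]
The rule is a QBCE if no player gains by measuring their system and departing from the recommendation. By~\cite[Thm.~6.2]{Sezer2026}, this holds if and only if
\begin{equation}\label{eq:obed}
X_i^{a_i,a_i}\succeq X_i^{a_i,b_i}\qquad\text{for all }i,a_i,b_i .
\end{equation}
The set of QBCE outcomes is $\QBCE(G,Q)$. The \emph{incentive ordering} $Q\inc Q'$ means that $\QBCE(G,Q)\subseteq\QBCE(G,Q')$ for every $G$.

\subsection{The two orderings}

\begin{definition}[Robust incentive ordering]
Let $R=((\Kil_i),(r_\omega))$ be a structure with the same players and payoff states as $Q$. Put $Q\otimes R:=((\Hil_i\otimes\Kil_i),(\rho_\omega\otimes r_\omega))$. We write $Q\rob Q'$ if $Q\otimes R\inc Q'\otimes R$ for every $R$. We call $R$ a \emph{private sample} if all $\Kil_i$ equal one space $\Kil$ and $r_\omega=s_\omega^{\otimes n}$ for density operators $s_\omega$ on $\Kil$.
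\end{definition}

\begin{definition}[Individual sufficiency by channels, {\cite[Sec.~9]{Sezer2026}}]\label{def:cp}
We write $Q\cp Q'$ if there are channels $\cT_\omega:\Bop(\Hil)\to\Bop(\Hil')$ and $\Phi_i:\Bop(\Hil_i)\to\Bop(\Hil_i')$ such that, for all $\omega$ and $i$,
\begin{equation}\label{eq:comp}
\cT_\omega(\rho_\omega)=\rho'_\omega,\qquad
\Tr_{-i}\cT_\omega(\xi)=\Phi_i(\Tr_{-i}\xi)\quad\text{for all }\xi\in\Bop(\supp\rho_\omega).
\end{equation}
\end{definition}

The relation $\qis$ of~\cite{Sezer2026} allows positive trace-preserving maps in place of channels, and $Q\cp Q'\Rightarrow Q\qis Q'\Rightarrow Q\inc Q'$~\cite[Thm.~9.4]{Sezer2026}. We also use a second variant. Write $Q\wcp Q'$ if \eqref{eq:comp} holds with channels $\cT_\omega$ and with completely positive maps $\Phi_i$ that need not preserve the trace. For faithful $Q$ the relations $\wcp$ and $\cp$ agree, as one sees by taking the trace in \eqref{eq:comp}.

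\begin{proposition}[Soundness]\label{prop:sound}
If $Q\wcp Q'$, and in particular if $Q\cp Q'$, then $Q\rob Q'$.
\end{proposition}

\begin{proof}
The maps $\cT_\omega\otimes\id$ and $\Phi_i\otimes\id$ witness $Q\otimes R\wcp Q'\otimes R$, since \eqref{eq:comp} can be checked on product operators. So it suffices to show $Q\inc Q'$, for which we repeat the argument of~\cite{Sezer2026}. If $(\rho_\omega^a)$ is a QBCE of $(G,Q)$, then $(\cT_\omega(\rho^a_\omega))$ is a decision rule for $Q'$ with the same outcome. Its obedience operators are $\Phi_i(X_i^{a_i,b_i})$, and they satisfy \eqref{eq:obed} because $\Phi_i$ is positive.
\end{proof}

\subsection{Standard facts}

The first three facts below are in~\cite[Chs.~3 and~6]{Paulsen2002}.

\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em]
\item\label{F:schwarz} A unital positive map $\Lambda$ satisfies Kadison's inequality $\Lambda(x^2)\succeq\Lambda(x)^2$ for Hermitian $x$. A unital completely positive map $\alpha$ satisfies $\alpha(a^*a)\succeq\alpha(a)^*\alpha(a)$. If equality holds for both $a$ and $a^*$, then $\alpha(ab)=\alpha(a)\alpha(b)$ for all $b$.
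\item\label{F:choi} (Choi.) Let $\rho$ be a density operator with support $S$. Let $\phi$ be the projection onto a purification of $\rho$ in $S\otimes E$, where $\dim E=\dim S$. Then $\cT\mapsto(\cT\otimes\id)(\phi)$ is a bijection from the linear maps $\Bop(S)\to\Bop(\Hil')$ onto $\Bop(\Hil'\otimes E)$. The map $\cT$ is completely positive if and only if its image is positive semidefinite.
\item\label{F:arveson} Let $\cV\subseteq\Bop(\Hil)$ be a subspace that is closed under adjoints and contains $\1$. Let $\Phi:\cV\to\Bop(\Hil')$ be linear. If $\Phi\otimes\id$ is positive on $\cV\otimes\Bop(\C^m)$ for some $m\ge\dim\Hil'$, then $\Phi$ extends to a completely positive map on $\Bop(\Hil)$.
\item\label{F:ic} If $m\ge d^2$, there are vectors $v_1,\dots,v_m\in\C^d$ such that the operators $\proj{v_e}$ span $\Bop(\C^d)$ and sum to $\1$. (Take any spanning family and conjugate by the inverse square root of its sum.) Conjugating by $\gamma^{1/2}$, every $\gamma\succeq0$ has a splitting that spans $\Bop(\supp\gamma)$.
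\item\label{F:takesaki} (Takesaki~\cite{Takesaki1972}.) Let $\cM$ be a direct sum of matrix algebras and $\varrho\in\cM$ an invertible density operator. Let $\cA\subseteq\cM$ be a unital $*$-subalgebra with $\varrho^{it}\cA\varrho^{-it}=\cA$ for all real $t$. Then the orthogonal projection onto $\cA$ for the inner product $\Tr[\varrho a^*b]$ is unital and completely positive, and preserves $a\mapsto\Tr[\varrho a]$.
\end{enumerate}

A channel $\cT$ defined on $\Bop(S)$ extends to $\Bop(\Hil)$ by $\xi\mapsto\cT(P\xi P)+\Tr[(\1-P)\xi]\,\tau$, where $P$ projects onto $S$ and $\tau$ is any density operator. We use this without further comment.

\section{From equilibria to local positive maps}\label{sec:transfer}

The only games we need are ones in which the players may bet on the label of a splitting. The label has to be determined by the action profile, hidden from each single player, and protected against a player who misreports. We arrange this by additive secret sharing, combined with the manipulation-detecting code of Cramer, Dodis, Fehr, Padr\'o and Wichs~\cite{CDFPW2008}.

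\begin{lemma}[Transfer of splittings]\label{lem:transfer}
Let $n\ge2$ and $Q\inc Q'$. Let $(\xi_{\omega,x})$ be a splitting of $Q$, and let $\cV_i$ be the span of the operators $\Tr_{-i}\xi_{\omega,x}$. Then there are a splitting $(\xi'_{\omega,x})$ of $Q'$ and positive trace-preserving linear maps $L_i:\cV_i\to\Bop(\Hil_i')$ such that
\begin{equation}\label{eq:transfer}
L_i(\Tr_{-i}\xi_{\omega,x})=\Tr_{-i}\xi'_{\omega,x}\qquad\text{for all }i,\omega,x.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the code.} After adding zero operators, we may assume that $x$ ranges over $\F_p$ for a prime $p\ge5$. The \emph{codewords} with label $x$ are the vectors $(x,r,r^3+xr)\in\F_p^3$, $r\in\F_p$. Fix $x$ and a nonzero $d\in\F_p^3$. The vector $(x,r,r^3+xr)+d$ is a codeword only if
\[
3d_2r^2+(3d_2^2+d_1)r+d_2^3+(x+d_1)d_2-d_3=0 .
\]
The left side is a nonzero polynomial in $r$, so this happens for at most two values of $r$.

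\emph{Step 2: the game.} Let $C_i$ be the set of functions $c:\Omega\times\F_p\to[-1,1]$ with $\sum_{\omega,x}c(\omega,x)\Tr_{-i}\xi_{\omega,x}\succeq0$. Choose finite sets $D_i\subseteq C_i$ containing $0$. Take the uniform prior and $A_i=\F_p^3\times D_i$. At the profile $((y_j,c_j))_j$, player $i$ receives $-c_i(\omega,x)$ if $\sum_jy_j$ is a codeword with label $x$, and receives $-1$ if it is not a codeword.

Call a profile \emph{regular with label $x$} if every $c_j$ is $0$ and $\sum_jy_j$ is a codeword with label $x$. There are $p^{3n-2}$ such profiles. Put $\rho_\omega^a:=p^{2-3n}\xi_{\omega,x}$ for each of them, and $\rho^a_\omega:=0$ for profiles that are not regular. This is a decision rule.

Since $n\ge2$, each value of $y_i$ can be completed to each codeword in exactly $p^{3(n-2)}$ ways. Hence
\[
X_i^{(y,0),(y+d,c)}=\frac1{p^3|\Omega|}\sum_{\omega,x}g(\omega,x)\,\Tr_{-i}\xi_{\omega,x},
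\]
where $g(\omega,x)$ is the average over $r$ of the payoff from $c$ when the sum equals $(x,r,r^3+xr)+d$. If $d=0$ then $g=-c$, so the operator is negative semidefinite, and it vanishes for $c=0$. If $d\ne0$ then $g\le(2-(p-2))/p<0$ by Step~1. Recommendations with $c_i\neq0$ have zero obedience operators. So \eqref{eq:obed} holds.

\emph{Step 3: the matching equilibrium.} By hypothesis $Q'$ has a QBCE $(\rho'^{\,a}_\omega)$ with the same outcome. It vanishes on profiles that are not regular. Let $\xi'_{\omega,x}$ be the sum of $\rho'^{\,a}_\omega$ over the regular profiles with label $x$. This is a splitting of $Q'$ with $\Tr\xi'_{\omega,x}=\Tr\xi_{\omega,x}$. Summing over $y$ the inequality \eqref{eq:obed} for the deviation from $(y,0)$ to $(y,c)$ gives
\begin{equation}\label{eq:cone}
\sum_{\omega,x}c(\omega,x)\Tr_{-i}\xi'_{\omega,x}\succeq0\qquad\text{for all $i$ and all }c\in D_i .
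\end{equation}

\emph{Step 4: all bets at once.} The splittings of $Q'$ with the prescribed traces form a compact set. Each pair $(i,c)$ with $c\in C_i$ imposes a closed condition \eqref{eq:cone}, and any finitely many of these conditions can be met. So one splitting meets them all.

If a real combination of the operators $\Tr_{-i}\xi_{\omega,x}$ is positive semidefinite, then after rescaling its coefficients lie in $C_i$. The same combination of the $\Tr_{-i}\xi'_{\omega,x}$ is therefore positive semidefinite. Applying this to a vanishing combination and to its negative shows that \eqref{eq:transfer} defines a linear map. That map is positive, and it preserves the trace on a spanning set.
\end{proof}

\section{A rigid two-state experiment}\label{sec:rigid}

When Lemma~\ref{lem:transfer} is applied to $Q\otimes R$, the map $L_i$ acts jointly on player $i$'s share of $Q$ and of $R$. It might spend surplus information in $Q$ on rebuilding a disturbed copy of $R$. We construct an experiment for which this cannot happen.

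Fix $m\ge2$, let $\Kil=\C^m\otimes\C^2$, and choose distinct angles $\vartheta_1,\dots,\vartheta_m\in(0,\pi/2)$. Put
\[
u^0_k=\ket{k,0},\qquad u^1_k=\cos\vartheta_k\ket{k,0}+\sin\vartheta_k\ket{k,1}.
\]
Choose positive definite $m\times m$ matrices $C^0,C^1$, each with trace one and distinct eigenvalues. We require that $C^0$ be real with no zero entry and that $C^1_{12}$ not be real. Small perturbations of a diagonal matrix will do. Define
\begin{equation}\label{eq:pair}
s_b:=\sum_{k,l}C^b_{kl}\,\ket{u^b_k}\!\bra{u^b_l},\qquad b=0,1 .
\end{equation}
Each $s_b$ is a density operator of rank $m$ with distinct nonzero eigenvalues, and $s_0+s_1$ is invertible.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $\eta_0,\eta_1$ be invertible density operators on a space $\Hil$, and let $\eta_0',\eta_1'$ be density operators on $\Hil'$. Let $L:\Bop(\Hil\otimes\Kil)\to\Bop(\Hil'\otimes\Kil)$ be positive and trace preserving, with $L(\eta_b\otimes s_b)=\eta'_b\otimes s_b$ for $b=0,1$. Then $L=\Phi\otimes\id$ for a positive trace-preserving map $\Phi$. If $2m\ge\dim\Hil$, then $\Phi$ is a channel.
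\end{proposition}

\begin{proof}
Let $\Lambda$ be the dual of $L$, a unital positive map. For $x\in\Bop(\Kil)$ write $\hat x=\1\otimes x$ on either space. Let $\cF$ be the real vector space of Hermitian $x$ with $\Lambda(\hat x)=\hat x$. It contains $\1$. We show that it contains every Hermitian operator.

\emph{Step 1: closure properties.} For Hermitian $x$, the operator $\Lambda(\hat x)-\hat x$ has zero trace against $\eta_0\otimes s_0+\eta_1\otimes s_1$, which is positive definite. So $x\in\cF$ as soon as $\Lambda(\hat x)-\hat x$ is semidefinite. By Kadison's inequality, $\cF$ is closed under squares. It is therefore closed under $(x,y)\mapsto xy+yx$, under $(x,y)\mapsto xyx$, and under taking spectral projections.

Call $t\in\Bop(\Kil)$ \emph{$b$-preserved} if $L(\eta_b\otimes t)=\eta'_b\otimes t$. These operators form a linear space. Suppose $t\succeq0$ is $b$-preserved, and let $q$ project onto its kernel. Then $0\preceq\Lambda(\hat q)\preceq\1$ and $\Tr[(\eta_b\otimes t)\Lambda(\hat q)]=0$. Since $\eta_b$ is invertible, this gives $\Lambda(\hat q)\preceq\hat q$. Hence \emph{the support projection of a positive semidefinite $b$-preserved operator lies in $\cF$.}

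\emph{Step 2: compressions.} Let $p\in\cF$ be a projection. By positivity, $\Lambda$ maps operators supported on $\hat p$ to operators supported on $\hat p$, and likewise for $\1-\hat p$. If $z$ is Hermitian and both of its diagonal blocks vanish, then
\[
\pm z\preceq\|z\|\big(\varepsilon\hat p+\varepsilon^{-1}(\1-\hat p)\big)\qquad\text{for all }\varepsilon>0 .
\]
Applying $\Lambda$, compressing by $\hat p$ and letting $\varepsilon\to0$ gives $\hat p\Lambda(z)\hat p=0$. Therefore
\begin{equation}\label{eq:corner}
\Lambda(\hat py\hat p)=\hat p\,\Lambda(y)\,\hat p\qquad\text{for all }y .
\end{equation}
Dually, $L$ commutes with compression by $\hat p$. So $ps_bp$ is $b$-preserved.

\emph{Step 3: generators.} By Step~1 the support projections $P_b$ of $s_b$ lie in $\cF$. So does
\[
P_bP_{1-b}P_b=\sum_k\cos^2\!\vartheta_k\;p^b_k,\qquad p^b_k:=\proj{u^b_k},
\]
and hence so does each spectral projection $p^b_k$. Let $k\ne l$ with $C^b_{kl}\ne0$. Step~2, applied to $p^b_k$, $p^b_l$ and their sum, shows that $p^b_k$, $p^b_l$ and
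\[
x^b_{kl}:=|C^b_{kl}|^{-1}\big(C^b_{kl}\ket{u^b_k}\!\bra{u^b_l}+C^b_{lk}\ket{u^b_l}\!\bra{u^b_k}\big)
\]
are $b$-preserved. The rank-one projection $\frac12(p^b_k+p^b_l+x^b_{kl})$ is then $b$-preserved, so it lies in $\cF$ by Step~1. Thus $x^b_{kl}\in\cF$.

\emph{Step 4: all Hermitian operators.} Work in the basis $\ket{k,0},\ket{k,1}$. The space $\cF$ contains $p_k^0=\proj{k,0}$ and $(\1-p^0_k)p^1_k(\1-p^0_k)=\sin^2\vartheta_k\proj{k,1}$, hence all real diagonal matrices. From $p^1_k$ and $x^0_{kl}$, it then contains the permutation matrix that exchanges $\ket{k,0}$ with $\ket{k,1}$ and the one that exchanges $\ket{k,0}$ with $\ket{l,0}$. These exchanges generate all permutations of the basis. So $\cF$ is invariant under conjugation by all permutations, and it contains every real symmetric matrix.

Now compress $x^1_{12}$ by $p^0_1+p^0_2$ and subtract the real part. The result is a nonzero real multiple of $i\ket{1,0}\!\bra{2,0}-i\ket{2,0}\!\bra{1,0}$. Its conjugates by permutations span the imaginary Hermitian matrices. So $\cF$ contains every Hermitian operator.

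\emph{Step 5: factorization.} For $y\in\Bop(\Hil')$ and any projection $p$, equation \eqref{eq:corner} gives $\Lambda(y\otimes p)=\hat p\Lambda(y\otimes\1)\hat p$. Adding this identity for $p$ and for $\1-p$ shows that $\Lambda(y\otimes\1)$ commutes with every $\hat p$. So it has the form $\Psi(y)\otimes\1$, and then $\Lambda(y\otimes p)=\Psi(y)\otimes p$. Hence $L=\Phi\otimes\id$, where $\Phi$ is the dual of $\Psi$. The last assertion follows from \ref{F:choi}.
\end{proof}

\section{A shared register inside independent samples}\label{sec:register}

It remains to produce the joint channels. By \ref{F:choi}, such a channel is a state of the players' output systems and one reference system $E$. Condition \eqref{eq:comp} prescribes the joint marginal of each player with that same $E$. The reference system cannot be copied and handed to every player. It can, however, be encoded so that each player's marginal determines it linearly. The next lemma finds such an encoding inside a product state, at a position that is fixed by one-player marginals.

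\begin{lemma}[Shared register]\label{lem:register}
Let $n\ge2$, $E=\C^d$ and $m\ge d^2$. Let $s$ be an invertible density operator on $\C^m$ with distinct eigenvalues. There are an injective linear map $J:E\to(\C^m)^{\otimes n}$ and a splitting $s^{\otimes n}=q_1+\dots+q_n+JJ^*$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For each $i$, the map $Z\mapsto\Tr_{-i}[JZJ^*]$ is injective on $\Bop(E)$.
\item Let $\rho'$ be any density operator, and let $\rho'\otimes s^{\otimes n}=\zeta_1+\dots+\zeta_n+\zeta$ be a splitting. If each $\zeta_l$ has the same marginal as $q_l$ on each of the $n$ copies of $\C^m$, then $\zeta=\rho'\otimes JJ^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: cuts.} We use the uniqueness of optimal tests in binary discrimination~\cite{Helstrom1976}. Let $\gamma=VV^*$ with $V$ injective, and let $Y$ be Hermitian with $V^*YV$ invertible. Let $\Pi$ project onto the positive spectral subspace of $V^*YV$. We call $V\Pi V^*$ the \emph{cut} of $\gamma$ by $Y$.

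We claim that $\rho'\otimes V\Pi V^*$ is the unique maximizer of $\Tr[(\1\otimes Y)\chi]$ over $0\preceq\chi\preceq\rho'\otimes\gamma$. Restrict the first factor to $\supp\rho'$. Then $\chi=(\rho'^{1/2}\otimes V)M(\rho'^{1/2}\otimes V)^*$ with $0\preceq M\preceq\1$, and the objective is $\Tr[M(\rho'\otimes V^*YV)]$. Since $\rho'\otimes V^*YV$ is invertible, the only maximizer is $M=\1\otimes\Pi$.

We shall construct $s^{\otimes n}=\gamma_0\succeq\gamma_1\succeq\dots\succeq\gamma_n=JJ^*$, where $\gamma_l$ is the cut of $\gamma_{l-1}$ by a sum $Y_l$ of one-player operators. We then put $q_l:=\gamma_{l-1}-\gamma_l$.

Property (ii) follows by induction. Let $\chi_l:=\rho'\otimes\gamma_0-\zeta_1-\dots-\zeta_l$, and suppose $\chi_{l-1}=\rho'\otimes\gamma_{l-1}$. Then $0\preceq\chi_l\preceq\rho'\otimes\gamma_{l-1}$. Also $\chi_l$ has the one-player marginals of $\gamma_l$, so $\Tr[(\1\otimes Y_l)\chi_l]=\Tr[Y_l\gamma_l]$. By uniqueness $\chi_l=\rho'\otimes\gamma_l$. Finally $\zeta=\chi_n$.

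\emph{Step 2: the first $n-1$ cuts.} Write $s=\sum_{e=1}^m\lambda_e\proj e$ and $y=\sum_e\ket e$. For each integer $e=1,\dots,m$ put
\[
f_e=(e\1+s)^{-1}y,\qquad t_e=\langle y,f_e\rangle>0,\qquad w_e=s^{1/2}f_e/\|f_e\| .
\]
Then $(yy^*-t_es)f_e=t_e(y-sf_e)=e\,t_ef_e$. The quadratic form of $yy^*-t_es$ is negative definite on $y^\perp$. So this matrix is invertible, and its positive spectral subspace is $\C f_e$. The vectors $w_e$ have strictly positive coordinates. They are linearly independent, because the Cauchy matrix $(1/(e+\lambda_k))_{e,k}$ is invertible.

For $0\le l\le n-1$ let
\[
V_l=\sum_e\sqrt{\lambda_e}\,\proj e\otimes w_e^{\otimes l}\otimes(s^{1/2})^{\otimes(n-1-l)},\qquad\gamma_l=V_lV_l^* ,
\]
where $w_e$ is regarded as a map $\C\to\C^m$. Each $V_l$ is injective, and $\gamma_0=s^{\otimes n}$. For $1\le l\le n-1$, let $Y_l$ be $s^{-1/2}yy^*s^{-1/2}$ acting on factor $l+1$, minus $\sum_et_e\proj e$ acting on factor $1$. Then
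\[
V_{l-1}^*Y_lV_{l-1}=\sum_e\lambda_e\|w_e\|^{2(l-1)}\,\proj e\otimes(yy^*-t_es)\otimes s^{\otimes(n-1-l)} .
\]
This operator is invertible, with positive spectral projection $\sum_e\proj e\otimes\|f_e\|^{-2}f_ef_e^*\otimes\1$. So $\gamma_l$ is the cut of $\gamma_{l-1}$ by $Y_l$.

\emph{Step 3: the last cut.} Put $V=V_{n-1}$, so that $V\ket e=\sqrt{\lambda_e}\ket e\otimes w_e^{\otimes(n-1)}$. Let $\Gamma_{ek}=\sqrt{\lambda_e\lambda_k}\,\langle w_e,w_k\rangle^{n-1}>0$. Writing $\circ$ for the entrywise product, we have $V^*(Y\otimes\1)V=\Gamma\circ Y$ and
\begin{equation}\label{eq:marg}
\begin{aligned}
\Tr_{-1}[VBV^*]&=\Gamma\circ B,\\
\Tr_{-j}[VBV^*]&=\sum_e\lambda_e\|w_e\|^{2(n-2)}B_{ee}\,w_ew_e^*\qquad(j\ge2).
\end{aligned}
\end{equation}
Take $v_1,\dots,v_m\in E$ as in \ref{F:ic}. Then $U=\sum_e\ket e\!\bra{v_e}$ is an isometry, and the diagonal of $UZU^*$ determines $Z$. Let $Y_n$ be the Hermitian operator on factor $1$ with $\Gamma\circ Y_n=2UU^*-\1$. The cut of $\gamma_{n-1}$ by $Y_n$ is $JJ^*$, where $J:=VU$.

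By \eqref{eq:marg} and the independence of the $w_e$, each one-player marginal of $JZJ^*$ determines the diagonal of $UZU^*$. This proves (i).
\end{proof}

\begin{proposition}[Extraction of a joint channel]\label{prop:decode}
Let $n\ge2$, and let $\rho$ be a density operator of rank $d$ on $\bigotimes_i\Hil_i$. Let $s$ be a density operator of rank $m\ge d^2$ with distinct nonzero eigenvalues. Then $\rho\otimes s^{\otimes n}$ has a splitting $(\xi_x)$ with the following property.

Let $\rho'$ be a density operator on $\bigotimes_i\Hil_i'$. Let $\Phi_i:\Bop(\Hil_i)\to\Bop(\Hil_i')$ be linear maps with $\Tr\Phi_i(\Tr_{-i}\xi)=\Tr\xi$ for $\xi\in\Bop(\supp\rho)$. Suppose that $\rho'\otimes s^{\otimes n}$ has a splitting $(\xi'_x)$ with
\begin{equation}\label{eq:match}
\Tr_{-i}\xi'_x=(\Phi_i\otimes\id)(\Tr_{-i}\xi_x)\qquad\text{for all }i,x .
\end{equation}
Then there is a channel $\cT$ with $\cT(\rho)=\rho'$ and $\Tr_{-i}\cT(\xi)=\Phi_i(\Tr_{-i}\xi)$ for all $i$ and all $\xi\in\Bop(\supp\rho)$.
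\end{proposition}

\begin{proof}
Restrict each copy of $s$ to its support, and take $J$ and $q_l$ from Lemma~\ref{lem:register}. Let $\phi$ be as in \ref{F:choi}. Let $W_g$ be the $d^2$ Weyl unitaries on $E$, which satisfy $\sum_gW_gZW_g^*=d\,\Tr[Z]\,\1$. Put
\[
\xi_g:=d^{-1}(\1\otimes JW_g)\,\phi\,(\1\otimes JW_g)^* .
\]
Then $\sum_g\xi_g=\rho\otimes JJ^*$. The required splitting consists of the operators $\rho\otimes q_l$ and the operators $\xi_g$.

Let $\zeta_l$ and $\xi'_g$ be the corresponding pieces of $\rho'\otimes s^{\otimes n}$. By \eqref{eq:match} and the trace hypothesis, $\zeta_l$ has the same marginal as $q_l$ on each copy of $\C^m$. Lemma~\ref{lem:register}(ii) gives $\sum_g\xi'_g=\rho'\otimes JJ^*$. Each $\xi'_g$ is thus supported on $\Hil'\otimes JE$, so
\[
\xi'_g=d^{-1}(\1\otimes JW_g)\,\tau_g\,(\1\otimes JW_g)^*
\]
for some $\tau_g\succeq0$ on $\Hil'\otimes E$. Since $J$ is injective, $d^{-1}\sum_g(\1\otimes W_g)\tau_g(\1\otimes W_g)^*=\rho'\otimes\1_E$. Tracing out $E$ shows that $\tau:=d^{-2}\sum_g\tau_g$ satisfies $\Tr_E\tau=\rho'$.

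Let $\mathcal E_{i,g}(Z)=\Tr_{-i}[JW_gZW_g^*J^*]$, and denote marginals by superscripts. Condition \eqref{eq:match} for the index $g$ reads
\[
(\id\otimes\mathcal E_{i,g})\big(\tau_g^{\Hil_i'E}\big)=(\Phi_i\otimes\mathcal E_{i,g})\big(\phi^{\Hil_iE}\big).
\]
The map $\mathcal E_{i,g}$ is injective by Lemma~\ref{lem:register}(i), so it can be cancelled. Averaging over $g$ gives
\begin{equation}\label{eq:choi}
\tau^{\Hil'_iE}=(\Phi_i\otimes\id)\big(\phi^{\Hil_iE}\big).
\end{equation}
By \ref{F:choi} there is a completely positive map $\cT$ on $\Bop(\supp\rho)$ with $(\cT\otimes\id)(\phi)=\tau$. It satisfies $\cT(\rho)=\Tr_E\tau=\rho'$. By \eqref{eq:choi} and the injectivity in \ref{F:choi}, we have $\Tr_{-i}\circ\cT=\Phi_i\circ\Tr_{-i}$ on $\Bop(\supp\rho)$. In particular $\cT$ preserves the trace, and so it extends to a channel on $\Bop(\Hil)$.
\end{proof}

\section{The comparison theorem}\label{sec:main}

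If $|\Omega|=1$, then $Q\cp Q'$ always holds, by maps that discard their input and prepare the target. So assume $|\Omega|\ge2$. Given $Q$, put $m=\max\{2,(\dim\Hil)^2\}$ and take the pair \eqref{eq:pair}. Fix $\omega_0\in\Omega$, and let $s_\omega$ be $s_0$ for $\omega=\omega_0$ and $s_1$ otherwise. For $0\le\delta\le1$, let $R_\delta$ be the private sample in which each player receives
\[
s_{\omega,\delta}:=(1-\delta)s_\omega+\delta\,\frac{\1}{2m}.
\]
This family depends only on $n$, $\Omega$ and $\dim\Hil$. It is faithful for $\delta>0$.

\begin{theorem}[Robust comparison]\label{thm:main}
Let $n\ge2$ and $|\Omega|\ge2$. Let $Q$ be faithful and let $Q'$ be arbitrary. The following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $Q\cp Q'$.
\item $Q\rob Q'$. That is, $\QBCE(G,Q\otimes R)\subseteq\QBCE(G,Q'\otimes R)$ for every basic game $G$ and every structure $R$.
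\item $Q\otimes R_\delta\inc Q'\otimes R_\delta$ along some sequence of positive $\delta$ tending to $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:sound} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Assume (c). For each $\omega$, let $(\xi_{\omega,x})$ be the splitting of $\rho_\omega\otimes s_\omega^{\otimes n}$ given by Proposition~\ref{prop:decode}.

\emph{Step 1: transfer with noise.} For $\delta>0$,
\[
\rho_\omega\otimes s_{\omega,\delta}^{\otimes n}-(1-\delta)^n\rho_\omega\otimes s_\omega^{\otimes n}\ \succeq\ (\delta/2m)^n\,\rho_\omega\otimes\1 .
\]
The left side is thus invertible, because $Q$ is faithful. By \ref{F:ic} it has a splitting that spans all operators. Together with the operators $(1-\delta)^n\xi_{\omega,x}$, these extra pieces form a splitting of $Q\otimes R_\delta$.

For $\delta$ in the given sequence, Lemma~\ref{lem:transfer} supplies a matching splitting of $Q'\otimes R_\delta$. It also supplies positive trace-preserving maps $L_i^\delta$, now defined on all of $\Bop(\Hil_i\otimes\Kil)$. In each payoff state, the pieces that match the extra ones have total trace $1-(1-\delta)^n$.

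\emph{Step 2: removing the noise.} Positive trace-preserving maps between two fixed matrix algebras form a compact set. So do positive semidefinite operators of trace at most one. Passing to a subsequence as $\delta\to0$, we obtain positive trace-preserving maps $L_i$ and a splitting $(\xi'_{\omega,x})$ of $Q'\otimes R_0$ with
\[
L_i(\Tr_{-i}\xi_{\omega,x})=\Tr_{-i}\xi'_{\omega,x}\qquad\text{for all }i,\omega,x .
\]

\emph{Step 3: the local channels.} Summing over $x$ gives $L_i(\rho_{i,\omega}\otimes s_\omega)=\rho'_{i,\omega}\otimes s_\omega$. The marginals $\rho_{i,\omega}$ are invertible, and $2m\ge\dim\Hil_i$. Apply Proposition~\ref{prop:rigid} to $\omega_0$ and any other payoff state. It shows that $L_i=\Phi_i\otimes\id$ for a channel $\Phi_i$.

\emph{Step 4: the joint channels.} For each $\omega$, the splitting $(\xi'_{\omega,x})_x$ now satisfies \eqref{eq:match}, with the same maps $\Phi_i$. Proposition~\ref{prop:decode} yields channels $\cT_\omega$ satisfying \eqref{eq:comp}.
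\end{proof}

\begin{corollary}\label{cor:sdp}
Let $n\ge2$ and let $Q$ be faithful.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Whether $Q\rob Q'$ is a semidefinite feasibility problem, of size polynomial in $n$, $|\Omega|$, $\dim\Hil$ and $\dim\Hil'$.
\item $Q\otimes R\inc Q'\otimes R$ holds for every $R$ if and only if $Q\otimes R\qis Q'\otimes R$ holds for every $R$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), condition \eqref{eq:comp} and trace preservation are linear equations in the Choi matrices of $\cT_\omega$ and $\Phi_i$, and complete positivity says that these matrices are positive semidefinite. For (ii), the first condition gives $Q\cp Q'$ by Theorem~\ref{thm:main}. Hence $Q\otimes R\cp Q'\otimes R$ for every $R$, which implies the second condition. The other direction holds because $\qis$ implies $\inc$.
\end{proof}

Part (ii) is the converse of the soundness theorem of~\cite{Sezer2026}, in the form in which both sides are required against every background.

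\subsection{The role of the hypotheses}

\begin{example}[The background is needed]
Let $|\Omega|=4$. Give player $1$ a qubit with Bloch vector $\frac12e_z$, $-\frac12e_z$, $\frac12e_x$ or $\frac12e_y$, and give the other players nothing. This is a faithful version of the example in~\cite[Thm.~9.1]{Sezer2026}. By that theorem, $Q$ and its transpose $Q^{\mathsf T}$ have the same outcomes in every game. The same remains true with any classical background $R$, because then $Q^{\mathsf T}\otimes R=(Q\otimes R)^{\mathsf T}$.

The four states span $\Bop(\C^2)$, so the only linear map between the two families is transposition, which is not a channel. By Theorem~\ref{thm:main}, the background $R_\delta$ separates the two structures for all sufficiently small $\delta>0$.
\end{example}

\begin{example}[Faithfulness is needed]\label{ex:pure}
Let $|\Omega|=2$, and again let only player $1$ hold a system. Its state is $\ket0$ or $\ket+$ under $Q$, and $\ket0$ or $\ket1$ under $Q'$. Let $B$ be the matrix with $B\ket0=\ket0$ and $B\ket+=\ket1$. The maps $\Phi_1(\xi)=B\xi B^*$ and $\cT_\omega(\xi)=\Tr[\xi]\rho'_\omega$ witness $Q\wcp Q'$, so $Q\rob Q'$. But no channel makes two nonorthogonal states orthogonal, so $Q\cp Q'$ fails.
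\end{example}

\subsection{Structures that are not faithful}

Example~\ref{ex:pure} points to $\wcp$ as the relation to use for general structures. It is exact when the background may concern a second payoff state. For a structure $R=((\Kil_i),(r_\theta))$ on a finite set $\Theta$, let $Q\boxtimes R$ be the structure $(\rho_\omega\otimes r_\theta)$ on $\Omega\times\Theta$.

\begin{theorem}\label{thm:singular}
Let $n\ge2$, and let $Q,Q'$ be arbitrary. Then $Q\wcp Q'$ if and only if $Q\boxtimes R\inc Q'\boxtimes R$ for every finite $\Theta$ and every structure $R$ on $\Theta$. It suffices to test one private sample, which depends only on $n$ and the dimensions.
\end{theorem}

\begin{proof}
The forward direction is Proposition~\ref{prop:sound}, with all three structures regarded as structures on $\Omega\times\Theta$.

For the converse, let $\Kil=\C^m$ with $m\ge\max\{2,(\dim\Hil)^2,\dim\Hil'\}$. Let $\Theta=\{*,0,1,\dots,m^2\}$, and let $R$ be the private sample with the following one-player states $t_\theta$. The state $t_*$ is invertible with distinct eigenvalues. The states $t_1,\dots,t_{m^2}$ are pure and form a basis of $\Bop(\Kil)$. The state $t_0=\sum_{\theta\ge1}c_\theta t_\theta$ is pure with every $c_\theta\ne0$, as holds for a generic pure state.

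In state $(\omega,*)$, use the splitting of Proposition~\ref{prop:decode}. In state $(\omega,\theta)$ with $\theta\ne*$, split $\rho_\omega$ into pieces that span $\Bop(\supp\rho_\omega)$, and tensor each piece with $t_\theta^{\otimes n}$. Player $i$'s marginals then span $\cV_i\otimes\Bop(\Kil)$, where $\cV_i=\sum_\omega\Tr_{-i}\Bop(\supp\rho_\omega)$. Lemma~\ref{lem:transfer} gives a matching splitting and positive trace-preserving maps $L_i$ on these spaces.

For $\theta\ne*$ the state $t_\theta$ is pure, so every piece of $\rho'_\omega\otimes t_\theta^{\otimes n}$ has the form $\xi'\otimes t_\theta^{\otimes n}$. Hence $L_i(v\otimes t_\theta)=\Phi_i^\theta(v)\otimes t_\theta$ for linear maps $\Phi_i^\theta$ on $\cV_i$. Expanding $t_0$ in the basis gives $c_\theta\Phi_i^0=c_\theta\Phi_i^\theta$ for all $\theta\ge1$. So $L_i=\Phi_i\otimes\id$ for a single map $\Phi_i$, which preserves the trace on $\cV_i$.

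The space $\cV_i$ contains $\sum_\omega\rho_{i,\omega}$, and all its elements are supported on the support of that operator. After restricting to this support and conjugating by the inverse square root of the operator, \ref{F:arveson} applies. So $\Phi_i$ extends to a completely positive map on $\Bop(\Hil_i)$. Proposition~\ref{prop:decode}, applied in the states $(\omega,*)$, supplies the channels $\cT_\omega$.
\end{proof}

\section{Quantum hierarchies of beliefs}\label{sec:hier}

A classical hierarchy records a player's belief about the payoff state, their belief about the other players' beliefs, and so on. A player who holds a quantum system has no single posterior, so that recursion cannot be copied. We work instead with iterated conditional expectations, which do have operator versions. In this section $n\ge1$ and the structures are arbitrary, unless stated otherwise.

\subsection{The definition}

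Let $P_\omega$ project onto $\supp\rho_\omega$. Define one algebra for the whole system and one for each player, each with a density operator that is invertible in it:
\begin{align*}
\varrho_0&=|\Omega|^{-1}\textstyle\bigoplus_\omega\rho_\omega, &\cM_0&=\textstyle\bigoplus_\omega\Bop(\supp\rho_\omega),\\
\varrho_i&=|\Omega|^{-1}\textstyle\sum_\omega\rho_{i,\omega}, &\cM_i&=\Bop(\supp\varrho_i)\qquad(i\in N).
\end{align*}
Let $e_\omega\in\cM_0$ be the unit of the summand $\omega$. On $\cM_j$, for $0\le j\le n$, we use the inner product $\langle a,b\rangle=\Tr[\varrho_ja^*b]$ and the \emph{modular operator} $\Delta(a)=\varrho_ja\varrho_j^{-1}$. For each player define
\[
\sI_i(x)=\bigoplus_\omega P_\omega(x\otimes\1)P_\omega,\qquad
\sE_i(a)=\Big(|\Omega|^{-1}\sum_\omega\Tr_{-i}[a_\omega\rho_\omega]\Big)\varrho_i^{-1}.
\]
The map $\sI_i:\cM_i\to\cM_0$ regards an observable of player $i$ as an observable of the whole system. The map $\sE_i:\cM_0\to\cM_i$ is \emph{player $i$'s expectation}. Cyclicity of the trace gives
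\begin{equation}\label{eq:adj}
\langle x,\sE_i(a)\rangle=\langle\sI_i(x),a\rangle,\qquad\langle b,\Delta(a)\rangle=\Tr[\varrho_j\,ab^*].
\end{equation}
Also $\sI_i$ and $\sE_i$ are unital, and $\Tr[\varrho_0\sI_i(x)]=\Tr[\varrho_ix]$.

\begin{definition}[Quantum hierarchy of beliefs]
\emph{Terms} of sorts $0,1,\dots,n$ are the formal expressions generated by these rules.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Each symbol $e_\omega$ is a term of sort $0$.
\item Each sort is closed under linear combinations, products, adjoints and $\Delta$.
\item If $w$ has sort $0$, then $\sE_i(w)$ has sort $i$. If $w$ has sort $i\in N$, then $\sI_i(w)$ has sort $0$.
\end{enumerate}
A term $w$ of sort $j$ has a value $w(Q)\in\cM_j$ in each structure $Q$. These values form a unital $*$-subalgebra $\cA_j\subseteq\cM_j$. For $i\in N$ we call $\cA_i$ the \emph{type algebra} of player $i$. The \emph{hierarchy} of $Q$ is the function
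\[
h_Q(w):=\Tr[\varrho_0\,w(Q)]
\]
on terms of sort $0$.
\end{definition}

The terms do not depend on $Q$, so structures on different Hilbert spaces can be compared.

For a classical structure all values are diagonal and $\Delta$ fixes them. The map $\sE_i$ is then conditional expectation given player $i$'s signal, under the uniform prior. Thus $\sE_i(e_\omega)$ is a first-order belief. Applying $\sE_i$ to polynomials in the payoff state and the first-order beliefs gives the moments of the second-order belief, and so on. In this case $\cA_i$ consists of the functions of player $i$'s Mertens--Zamir hierarchy, and $h_Q$ lists the joint moments of the payoff state and the hierarchies.

\subsection{The hierarchy is a complete invariant}

\begin{theorem}\label{thm:hier}
For any two structures, $Q\cp Q'$ and $Q'\cp Q$ both hold if and only if $h_Q=h_{Q'}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the dual form of sufficiency.} We claim that $Q\cp Q'$ if and only if there are unital completely positive maps $\alpha_j:\cM'_j\to\cM_j$, for $0\le j\le n$, with
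\begin{equation}\label{eq:dual}
\Tr[\varrho_j\alpha_j(a')]=\Tr[\varrho'_ja'],\qquad\alpha_0(e'_\omega)=e_\omega,\qquad\alpha_0\circ\sI'_i=\sI_i\circ\alpha_i .
\end{equation}
Witnesses of \eqref{eq:comp} satisfy $\cT_\omega(\rho_\omega)=\rho_\omega'$ and $\Phi_i(\varrho_i)=\varrho'_i$. By positivity they restrict to channels between the corresponding supports. Let $\alpha_0$ be the direct sum of the duals of the restricted $\cT_\omega$, and let $\alpha_i$ be the dual of the restricted $\Phi_i$. Then \eqref{eq:dual} is the dual of \eqref{eq:comp}.

Conversely, $\alpha_0(e'_\omega)=e_\omega$ and positivity force $\alpha_0$ to be a direct sum of unital maps between the summands. The duals of these maps and of the $\alpha_i$, extended to the full spaces, satisfy \eqref{eq:comp}.

\emph{Step 2: mutual sufficiency preserves every term.} Let $(\alpha_j)$ witness $Q\cp Q'$ and let $(\beta_j)$ witness $Q'\cp Q$. By \ref{F:schwarz} and \eqref{eq:dual}, all these maps are contractions for the inner products above. Write $\dagger$ for the adjoint with respect to these inner products.

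Call $(a,a')\in\cM_j\times\cM'_j$ \emph{matched} if $\alpha_j(a')=a$ and $\beta_j(a)=a'$. Matched elements have equal norms. If a contraction sends a vector to a vector of the same norm, then its adjoint sends the second back to the first. Applying this to $\alpha_j,\beta_j$ and to their adjoints gives
\begin{equation}\label{eq:matched}
(a,a')\text{ is matched}\iff\alpha_j^\dagger(a)=a'\ \text{ and }\ \beta_j^\dagger(a')=a .
\end{equation}
We show by induction that $(w(Q),w(Q'))$ is matched for every term $w$. The pairs $(e_\omega,e'_\omega)$ are matched. Linear combinations and adjoints of matched pairs are matched. So are their images under $(\sI_i,\sI_i')$, by \eqref{eq:dual}. Three operations remain. Let $(a,a')$ be matched.

\emph{Products.} The operator $\alpha_j(a'^*a')-a^*a$ is positive semidefinite, and its expectation is $\langle a',a'\rangle-\langle a,a\rangle=0$. So it vanishes. The same holds for the pair $(a^*,a'^*)$. By \ref{F:schwarz},
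\begin{equation}\label{eq:mult}
\alpha_j(a'b')=a\,\alpha_j(b')\qquad\text{for all }b'\in\cM'_j ,
\end{equation}
and symmetrically for $\beta_j$. So products of matched pairs are matched.

\emph{Expectations.} Let $j=0$. Taking adjoints in the last identity of \eqref{eq:dual} and using \eqref{eq:adj} gives $\sE'_i\circ\alpha_0^\dagger=\alpha_i^\dagger\circ\sE_i$. Hence $\alpha_i^\dagger(\sE_i(a))=\sE'_i(a')$, and symmetrically for $\beta_i$. By \eqref{eq:matched}, the pair $(\sE_i(a),\sE_i'(a'))$ is matched.

\emph{The modular operator.} For $b'\in\cM_j'$, equations \eqref{eq:adj} and \eqref{eq:mult} give
\[
\langle\alpha_j(b'),\Delta(a)\rangle=\Tr[\varrho_j\,a\,\alpha_j(b'^*)]=\Tr[\varrho_j\,\alpha_j(a'b'^*)]=\Tr[\varrho'_j\,a'b'^*]=\langle b',\Delta(a')\rangle .
\]
So $\alpha_j^\dagger(\Delta(a))=\Delta(a')$, and symmetrically for $\beta_j$. By \eqref{eq:matched}, the pair $(\Delta(a),\Delta(a'))$ is matched.

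This completes the induction. Matched elements have equal expectations, so $h_Q=h_{Q'}$.

\emph{Step 3: equal hierarchies give channels.} Suppose $h_Q=h_{Q'}$. The squared norm of $w(Q)$ is $h_Q(w^*w)$ if $w$ has sort $0$, and $h_Q(\sI_i(w^*w))$ if $w$ has sort $i$. So $w(Q)=0$ exactly when $w(Q')=0$. The assignment $w(Q')\mapsto w(Q)$ therefore defines unital $*$-isomorphisms $\kappa_j:\cA'_j\to\cA_j$. They preserve expectations and satisfy $\kappa_0(e'_\omega)=e_\omega$ and $\kappa_0\circ\sI'_i=\sI_i\circ\kappa_i$.

The operator $\Delta$ is diagonalizable with positive eigenvalues, so each $\Delta^{it}$ is a polynomial in $\Delta$. Since $\cA'_j$ is invariant under $\Delta$, it satisfies the hypothesis of \ref{F:takesaki}. The orthogonal projection $F_j$ of $\cM'_j$ onto $\cA'_j$ is thus unital and completely positive, and preserves expectations.

The map $\sI_i'$ sends $\cA_i'$ into $\cA'_0$. Its adjoint $\sE'_i$ sends $\cA_0'$ into $\cA'_i$, so $\sI_i'$ also sends $(\cA'_i)^\perp$ into $(\cA'_0)^\perp$. Hence $F_0\circ\sI'_i=\sI'_i\circ F_i$. The maps $\alpha_j=\kappa_j\circ F_j$ then satisfy \eqref{eq:dual}, so $Q\cp Q'$. By symmetry, $Q'\cp Q$.
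\end{proof}

\begin{corollary}[Robust equivalence]\label{cor:equiv}
Let $n\ge2$, and let $Q,Q'$ be faithful. Then
\[
\QBCE(G,Q\otimes R)=\QBCE(G,Q'\otimes R)\qquad\text{for all $G$ and all $R$}
\]
if and only if $h_Q=h_{Q'}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} in both directions, and then Theorem~\ref{thm:hier}. If $|\Omega|=1$, both sides always hold.
\end{proof}

Although there are infinitely many terms, comparing two hierarchies is a finite computation.

\begin{proposition}\label{prop:alg}
Whether $h_Q=h_{Q'}$ can be decided with a number of exact arithmetic operations, conjugations and zero tests that is polynomial in $n$, $|\Omega|$, $\dim\Hil$ and $\dim\Hil'$.
\end{proposition}

\begin{proof}
Support projections, and inverses on supports, are found by Gaussian elimination. For each $j$, keep a basis of the span of the pairs $(w(Q),w(Q'))\in\cM_j\oplus\cM_j'$ found so far, starting from the pairs $(e_\omega,e'_\omega)$. Every operation on terms is linear, conjugate linear or bilinear, so it suffices to apply the operations to basis elements. Each round either raises the total dimension or ends the process. The total dimension is at most $\sum_j(\dim\cM_j+\dim\cM_j')$. At the end, test the equation $\Tr[\varrho_0a]=\Tr[\varrho_0'a']$ on the basis for $j=0$.
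\end{proof}

The hierarchy also tells us when quantum signals can be replaced by classical ones.

\begin{proposition}\label{prop:classical}
A faithful structure has the same hierarchy as some classical structure if and only if its algebra $\cA_0$ is commutative.
\end{proposition}

\begin{proof}
Equal hierarchies give isomorphic algebras $\cA_0$, and a classical structure has a commutative one.

Conversely, let $\cA_0$ be commutative. By faithfulness each $\sI_i$ is an injective $*$-homomorphism, so each $\cA_i$ is commutative too. The automorphism $\Delta$ of $\cA_j$ permutes the minimal projections and has positive eigenvalues, so it is the identity. Hence $\cA_0$ is generated by the $e_\omega$ and the algebras $\sI_i(\cA_i)$.

Let $p_{t_i}$ run over the minimal projections of $\cA_i$, and put $\pi(t\mid\omega)=\Tr[\rho_\omega\bigotimes_ip_{t_i}]>0$. Then $\cA_0$ is the algebra of functions of $(\omega,t)$, with law $\pi(t\mid\omega)/|\Omega|$, and $\cA_i$ is the algebra of functions of $t_i$. By \eqref{eq:adj}, $\sE_i$ restricts to the adjoint of the inclusion $\cA_i\to\cA_0$, which is conditional expectation given $t_i$. So every term has the same expectation in $Q$ as in the classical structure $\pi$.
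\end{proof}

\section{Types do not determine the structure: a worked example}\label{sec:example}

Classically, each player may forget everything except their hierarchy of beliefs, and the resulting structure is equivalent to the original one. This fails for quantum structures, even without entanglement.

Take two players with one qubit each, and $\Omega=\{+,-\}$. Fix $0<z<1$. For $c\ge0$ with $z^2+c^2<1$, let $Q_c$ be given by
\[
\rho_\pm=\tfrac14\big(\1\pm z\,\sigma_z\otimes\1+c\,\sigma_x\otimes\sigma_z\big),
\]
where $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices. The two Pauli terms anticommute, so the eigenvalues are $\frac14(1\pm\sqrt{z^2+c^2})$, each with multiplicity two. Thus $Q_c$ is faithful. It is separable, because it is block diagonal in player $2$'s computational basis.

\emph{The types.} The span of $\1$, $\sigma_z\otimes\1$, $\sigma_x\otimes\sigma_z$ and $\sigma_y\otimes\sigma_z$ is a $*$-algebra that contains $\rho_\pm$. The marginals of its elements are diagonal for player $1$ and scalar for player $2$. Moreover $\varrho_1=\varrho_2=\frac12\1$ and $\sE_1(e_+-e_-)=z\sigma_z$. By induction on terms,
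\[
\cA_1=\operatorname{span}\{\1,\sigma_z\},\qquad\cA_2=\C\1 .
\]
So player $1$'s type is a classical bit that equals the payoff state with probability $(1+z)/2$, and player $2$ has a single type. The joint law of types and payoff state does not depend on $c$. A second induction shows that the value of any term not involving $\Delta$ is a function of $\omega$ and $\sigma_z\otimes\1$ that does not depend on $c$.

\emph{A modular term.} Let $w=\sI_1(\sE_1(e_+-e_-))$ and $Z=\sigma_z\otimes\1$. Since $Z\rho_\pm Z=\rho_\pm-\frac c2\,\sigma_x\otimes\sigma_z$ and $\Tr\rho_\pm^{-1}=16/(1-z^2-c^2)$,
\[
h_{Q_c}\big(w\,\Delta^2(w)\big)=\frac{z^2}2\sum_{\omega}\Tr\big[(Z\rho_\omega Z)^2\rho_\omega^{-1}\big]
=z^2\Big(1+\frac{4c^2}{1-z^2-c^2}\Big).
\]
This is strictly increasing in $c$.

\emph{The ordering.} Let $c>c'$. Partial dephasing of player $1$'s qubit carries $Q_c$ to $Q_{c'}$, so $Q_c\cp Q_{c'}$. The hierarchies differ, so the reverse relation fails by Theorem~\ref{thm:hier}. By Theorem~\ref{thm:main}, for every sufficiently small $\delta>0$ there is a game $G$ with
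\[
\QBCE(G,Q_c\otimes R_\delta)\subsetneq\QBCE(G,Q_{c'}\otimes R_\delta).
\]
The structures $Q_c$ therefore form a strictly ordered continuum with the same classical types and the same law of types. Only terms that involve the modular operator tell them apart.

\section{Concluding remarks}

For faithful structures and at least two players, the two classical results recalled in the introduction have exact quantum counterparts. The incentive ordering that survives independent background information is individual sufficiency by channels, and its equivalence classes are the quantum hierarchies of beliefs. Complete positivity is not assumed on the side of the games. It follows from classical payoffs, classical actions and unentangled background samples about the original payoff state.

Three limits should be stated. We do not characterize $\inc$ in the absence of background information. Theorems~\ref{thm:main} and~\ref{thm:singular} use a second player to hide the label in Lemma~\ref{lem:transfer}, so they say nothing about one-player games. Finally, for structures that are not faithful, the hierarchy classifies mutual sufficiency under $\cp$, whereas the equilibrium comparison of Theorem~\ref{thm:singular} is governed by the coarser relation $\wcp$. We have not found a corresponding invariant for that relation.

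\end{document}
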